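\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rem}[thm]{Remark}

\def\E{{\mathbb E}\,}
\def\P{{\mathbb P}}
\def\Z{{\mathbb Z}}
\def\LL{{\mathcal L}}
\def\WW{{\mathcal W}}
\def\Var{\mathrm{Var}\,}
\def\Cov{\mathrm{Cov}}
\def\av#1{\langle #1\rangle}

\title{Limit laws for the extrema of multinomial assignment process in the critical zone}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We find the limit laws for the maximum of the assignment process generated by an $n\times n$ multinomial matrix with $m\sim c\,n^2\log n$ trials, and for its minimum when $c>1$. The fluctuations have order $\sqrt n$ and their law depends on an oscillating parameter. Along sequences where this parameter converges, the limit is Gaussian outside an explicit family of windows. Inside the windows it is the centered minimum of two distinct correlated Gaussian variables. Both cases occur for every such $c$. The same dichotomy holds for i.i.d.\ integer entries with asymptotically geometric tails.
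\end{abstract}

\section{Introduction and main results}

\subsection{Random assignment problem}

An $n\times n$ random matrix $(X_{ij})$ attaches to every permutation $\sigma$ of $[1..n]:=\{1,\dots,n\}$ the sum $S(\sigma)=\sum_{i=1}^n X_{i\sigma(i)}$. We are interested in the distribution of the extrema
\[
  M_n:=\max_\sigma S(\sigma) \qquad\textrm{and}\qquad
  \widetilde M_n:=\min_\sigma S(\sigma), \qquad \textrm{as } n\to\infty .
\]

The classical case is the minimum for i.i.d.\ exponential or uniform entries. Aldous \cite{Al} proved that its mean tends to $\zeta(2)$, W\"astlund \cite{Wa} found the variance for exponential entries, and Mordant \cite{Mo} recently obtained the central limit theorem for uniform ones. Gaussian limits are also known for several matching problems on sparse random graphs, see Cao \cite{Cao} and Glasgow, Kwan, Sah and Sawhney \cite{GKSS2}. For Gaussian, Poisson and other unbounded entries, the leading term of $\E M_n$ was found in \cite{MS,LT}.

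Lifshits and Mordant \cite{LM} introduced the \textit{multinomial} assignment process. Here $m=m(n)$ particles fall independently into the cells of the matrix, each cell having probability $p=n^{-2}$, and $X_{ij}$ counts the particles in a cell. They found the leading term of $\E M_n$ in several zones of $m$. The passage from Poisson-like to Gaussian-like behavior takes place in their \textit{critical zone}
\begin{equation}\label{critical}
   \frac{mp}{\log n}\to c\in(0,\infty).
\end{equation}
There $\E M_n\sim cH_*\,n\log n$ and, if $c>1$, $\E\widetilde M_n\sim c\widetilde H_*\,n\log n$, where $H_*>1$ and $\widetilde H_*\in(0,1)$ are the roots of $H\log H-(H-1)=1/c$.

We determine the variances and the limit laws of the extrema in this zone. The central limit theorem turns out to be false: for $m=\lfloor c\,n^2\log n\rfloor$ and any $c>0$, the maximum is asymptotically normal along some sequences of $n$ and skew-normal along others. Oscillations are familiar for maxima of discrete variables \cite{An}, but here they survive in a sum of $n$ terms and change the type of its law. The cause is a spontaneous breaking of the symmetry between rows and columns, which we locate exactly.

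The closest earlier results concern zero-one matrices with $\lambda$ ones per row on average. Their matching number is given by the formula of Karp and Sipser \cite{KS}, see also \cite{BLS}, whose variational form has two optimizers when $\lambda>e$. Coja-Oghlan et al.\ \cite{CO} proved that the kernel of such a matrix over $\mathbb F_2$ then takes one of two forms with asymptotically equal probabilities. Glasgow et al.\ \cite[Section 1.6.2]{GKSS1} predicted that the limit law of the real rank is described by the maximum of two Gaussian variables. These works analyze a sparse graph by leaf removal or message passing. In our problem an unbounded number of levels of the entries contribute, and we work directly with the optimal value.

\subsection{A motivating example}

The following example comes from \cite{LM}. Take two independent uniform words of length $m$ over $n$ letters, and relabel the letters of the first so that it is as close as possible to the second. The resulting Hamming distance has the law of $m-M_n$. To use it for testing whether one word is a noisy encoding of the other, one needs its quantiles. The error $o(n\log n)$ in the known asymptotics is far larger than the spread of the statistic. Theorem~\ref{t:critical} gives the spread and the shape of its distribution about the mean, and shows when a normal approximation has the wrong asymptotic level.

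\subsection{Results}

All limits are taken as $n\to\infty$, possibly along a subsequence.

\subsubsection*{The limit laws}

Fix $H>1$ and $\theta>0$. For $s>0$ let $\mu_s$ be the law on $\Z$ defined by
\[
   \mu_s(-\infty,k]=\exp(-sH^{-k}),
\]
and let $\phi(s)$ be its mean. Then $\phi(Hs)=\phi(s)+1$, and
\[
   g(s):=s\phi'(s)=\sum_{k\in\Z} sH^k\exp(-sH^k)
\]
satisfies $g(Hs)=g(s)$. Put
\[
   T(s):=\theta\phi'(s),\qquad \Phi(s):=\phi(s)-g(s)+\phi(T(s)),\qquad
   \Phi_*:=\min_{s>0}\Phi(s).
\]
The minimum exists because $\Phi(Hs)=\Phi(s)$. A \textit{state} is a pair $(s,t)$ with $t=T(s)$ and $s=T(t)$. It is a \textit{ground state} if $\Phi(s)=\Phi_*$. The \textit{shifts} $(H^ls,H^{-l}t)$, $l\in\Z$, of a ground state are again ground states.

\begin{thm}\label{t:states}
For every $H>1$, the function $g$ has exactly one local maximum and one local minimum per period. Choose their locations so that $s_{\max}<s_{\min}<Hs_{\max}$ and let
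\[
  \theta_-:=\frac{s_{\max}^2}{g(s_{\max})},\qquad
  \theta_+:=\frac{s_{\min}^2}{H g(s_{\min})},\qquad
  \WW(H):=\bigcup_{l\in\Z}(H^l\theta_-,H^l\theta_+).
\]
Then $\theta_-<\theta_+<H\theta_-$. If $\theta\notin\WW(H)$, there is, up to shifts, a unique ground state $(s,t)$, and $(t,s)$ is one of its shifts. If $\theta\in\WW(H)$, there are, up to shifts, exactly two ground states, $(s,t)$ and $(t,s)$, where $1<t/s<H$.
\end{thm}

For two ground states let
\begin{gather*}
  V_0(s,t;s',t'):=\phi(s+s')-\phi(s\vee s')+\phi(t+t')-\phi(t\vee t')
     -\frac{(s\wedge s')(t\wedge t')}{\theta},\\
  V(s,t;s',t'):=\sum_{l\in\Z}V_0(s,t;H^ls',H^{-l}t').
\end{gather*}
Take any ground state $(s,t)$ and put
\[
   v:=V(s,t;s,t),\qquad w:=V(s,t;t,s).
\]
These numbers depend only on $H$ and $\theta$. Let $(Z_1,Z_2)$ be a centered Gaussian vector with both variances equal to $v$ and with covariance $w$. We denote by $\LL(H,\theta)$ the law of the centered variable
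\[
    \min(Z_1,Z_2)+\sqrt{(v-w)/\pi}.
\]
It is normal if $w=v$. If $w<v$, it is a skew-normal law with negative third moment.

\subsubsection*{Independent entries}

Let the $X_{ij}$ be independent copies of an integer-valued variable $X$ whose law may depend on $n$. Assume that there are integers $k_n$ such that
\begin{gather}
  n\,\P(X=k_n)\to\theta\in(0,\infty), \label{A1}\\
  \max_{|k-k_n|\le C\log\log n}\left|\frac{\P(X\ge k+1)}{\P(X\ge k)}-\frac1H\right|\to0
  \quad\textrm{for every } C>0, \label{A2}\\
  \E\big[(X-k_n)^2;\ |X-k_n|>\log^2 n\big]=o(n^{-3}). \label{A3}
\end{gather}

\begin{thm}\label{t:iid}
Under assumptions \eqref{A1}--\eqref{A3} with $H>1$,
\begin{gather}
   \frac{M_n-\E M_n}{\sqrt n}\Rightarrow\LL(H,\theta),\qquad
   \frac{\Var M_n}{n}\to v-\frac{v-w}{\pi}>0, \label{law}\\
   \E M_n=n\,(k_n-1+\Phi_*)+o(n). \label{mean}
\end{gather}
Moreover, $w=v$ if $\theta\notin\WW(H)$, and $w<v$ if $\theta\in\WW(H)$.
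\end{thm}

\begin{rem}{\rm
For a fixed geometric law $\P(X=k)=(1-q)q^k$, $k\ge0$, the assumptions hold with $H=1/q$, and every $\theta>0$ arises along a subsequence. Hence the central limit theorem for $M_n$ fails for every $q\in(0,1)$.
}\end{rem}

\subsubsection*{Critical zone}

For the multinomial matrix, condition \eqref{A1} is replaced by
\begin{equation}\label{theta}
    n\,e^{-mp}\,\frac{(mp)^{k_n}}{k_n!}\to\theta\in(0,\infty).
\end{equation}

\begin{thm}\label{t:critical}
Let $(X_{ij})$ be multinomial and let \eqref{critical} hold.

{\rm (a)} If \eqref{theta} holds with integers $k_n\ge mp$, then \eqref{law} and \eqref{mean} hold with $H=H_*$. The limit law is normal if and only if $\theta\notin\WW(H)$.

{\rm (b)} If $c>1$ and \eqref{theta} holds with integers $k_n\le mp$, then the same is true with $H=1/\widetilde H_*$ and with $M_n$, $k_n$ replaced by $-\widetilde M_n$, $-k_n$.

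{\rm (c)} Every subsequence has a further subsequence to which {\rm (a)} applies. If $m=\lfloor c\,n^2\log n\rfloor$, every $\theta>0$ occurs in this way, so that $(M_n-\E M_n)/\sqrt{\Var M_n}$ has both normal and non-normal partial limits. For $c>1$ the same holds for {\rm (b)} and $\widetilde M_n$.
\end{thm}

\begin{rem}{\rm
The limit laws are centered at the exact mean, which \eqref{mean} identifies only up to $o(n)$. In the other zones of \cite{LM} the ratio $H$ degenerates to $1$ or to $\infty$. They are not treated here.
}\end{rem}

The proof uses the cavity recursion of M\'ezard and Parisi \cite{MP} and Aldous \cite{Al}, a stabilizing perturbation similar in purpose to the pinning in \cite{CO}, an interpolation bound in the style of Franz and Leone \cite{FL}, and normal approximation by resampling in the spirit of Chatterjee \cite{Ch}. These tools give a Gaussian limit when the matrix is in a prescribed ground state. To handle two ground states we add or remove slightly more than $\sqrt n$ columns, which forces one state or the other. Concavity in the number of columns then represents $M_n$ as the minimum of two asymptotically Gaussian variables.

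\section{Proofs}

\begin{proof}[Proof of Theorem \ref{t:states}]
Put $\ell(s):=sg'(s)/g(s)$, so that $1-\ell(s)=-s\phi''(s)/\phi'(s)>0$. We need the following inequality, whose proof is postponed to the end of the paper.

\begin{lem}\label{l:ineq}
If $g(a)=g(b)$ and $a/b$ is not an integer power of $H$, then $(1-\ell(a))(1-\ell(b))<1$.
\end{lem}

We view $g$ and $\Phi$ as functions on the circle obtained by identifying $s$ with $Hs$. The function $g$ is analytic and, by \eqref{fourier} below, not constant. By the lemma, it cannot take the same value at two points where $g'\le0$. Hence the maximal closed arcs on which $g$ decreases have disjoint images. These finitely many closed intervals cover the range of $g$, so there is only one such arc. The lemma also gives $g'>0$ outside it.

For $t\in(s_{\max},s_{\min})$ let $s\in(s_{\min}/H,s_{\max})$ be the point with $g(s)=g(t)$. Then
\[
  \frac{d\log(st/g(t))}{d\log t}=\frac{\ell(t)}{\ell(s)}+1-\ell(t)
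  =\frac{1-(1-\ell(s))(1-\ell(t))}{\ell(s)}>0,
\]
so $st/g(t)$ increases from $\theta_-$ to $\theta_+$. The equations of a state read $st=\theta g(s)=\theta g(t)$. Therefore a state whose coordinates differ on the circle exists if and only if $\theta\in\WW(H)$. Since $s^2/g(s)=s/\phi'(s)$ increases and $s_{\min}/H<s_{\max}$, we also have $\theta_+<H\theta_-$.

Next, $\Phi'(s)=\phi''(s)\,(T(T(s))-s)$. Thus the critical points of $\Phi$ correspond to the states. At a state,
\[
  \Phi(s)=\Phi(t)=\phi(s)+\phi(t)-st/\theta,\qquad
  \Phi''(s)=|\phi''(s)|\,(1-T'(s)T'(t)),
\]
and $T'(s)T'(t)=(1-\ell(s))(1-\ell(t))$. In particular,
\begin{equation}\label{stable}
   T'(s)T'(t)\le1\qquad\textrm{at every ground state.}
\end{equation}
As $T$ decreases and $T(Hs)=T(s)/H$, it induces an orientation-reversing homeomorphism of the circle. This map has exactly two fixed points, both critical for $\Phi$, and it exchanges the two open arcs between them. By the lemma, every critical point inside these arcs is a strict local minimum, so each arc contains at most one. If $\theta\notin\WW(H)$ there are none, and the two fixed points are the maximum and the minimum of $\Phi$. If $\theta\in\WW(H)$ there is one in each arc. These two points are exchanged by $T$ and are the only local minima.
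\end{proof}
\medskip

\begin{proof}[Proof of Theorem \ref{t:iid}]
Let $B:=\lceil\log^2n\rceil+1$, and let $W$ be $X-k_n+1$ clipped to $[-B,B]$. By \eqref{A3}, clipping changes the maximum by $o(\sqrt n)$ in $L^2$. So it is enough to study the maximum $M$ for i.i.d.\ copies $W_{ij}$ of $W$.

Put $\Lambda_n(k):=n\P(W>k)$ and $\theta_1:=\theta H/(H-1)$. By \eqref{A1} and \eqref{A2}, $\Lambda_n(k)\to\theta_1H^{-k}$ for each $k$, and for every $C$ and all large $n$,
\begin{equation}\label{tails}
\begin{aligned}
  \Lambda_n(k)&\le 2\theta_1(H^{-2k}+H^{-k/2})+B^{-4}, && k\ge -C\log\log n,\\
  \Lambda_n(-k)&\ge \theta_1H^{k/2}/2, && 0\le k\le C\log\log n.
\end{aligned}
\end{equation}
Summation by parts gives
\begin{equation}\label{moment}
   \theta_1\int H^{-x}\mu_s(dx)=T(s).
\end{equation}
In this proof, \textit{with high probability} (w.h.p.) means with probability $1-O(n^{-\varepsilon})$ for some $\varepsilon>0$, and \textit{polylogarithmic} means bounded by a power of $\log n$.
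\medskip

{\bf Step 1. Systems.}
A \textit{system} $G$ is a rectangular matrix of i.i.d.\ copies of $W$ in which every line (row or column) is declared \textit{mandatory} or \textit{optional}. A matching is a set of cells with at most one in each line. Let $F(G)$ be the largest weight of a matching that covers all mandatory lines. Such a matching exists in all systems used below. For a row $i$ and a column $j$ put
\[
   x_i(G):=F(G)-F(G-i),\qquad y_j(G):=F(G)-F(G-j).
\]
After a line is added or deleted, a matching can be repaired by changing at most three cells. Hence $|x_i|,|y_j|\le3B$.

The \textit{bid} of row $i$ is $\max_j\big(W_{ij}-y_j(G-i)\big)$, and bids of columns are defined symmetrically. The number $x_i$ equals the bid if the row is mandatory, and its positive part if the row is optional. An optimal matching covers all optional lines with positive bids and none with negative bids. Let $\nu$ and $\bar\nu$ be the conditional laws, given $G$, of the bids of a fresh row and of a fresh column added to $G$. Then
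\begin{equation}\label{bid}
   \nu(-\infty,k]=\prod_j\big(1-\Lambda_n(k+y_j)/n\big).
\end{equation}

We use Shapley's theorem \cite{Sh}: for two lines $u,u'$, the second difference
\begin{equation}\label{shapley}
   F(G)-F(G-u)-F(G-u')+F(G-u-u')
\end{equation}
is nonpositive if the lines are parallel, and nonnegative if one is a row and the other a column. Mandatory lines reduce to optional ones by adding a large constant to their entries. The statement remains true when a cell is forbidden.

Let $U_1,U_2$ be independent and uniform on $[1..\lfloor n^{1/4}\rfloor]$. The system $G(r,d)$ has $n+U_1$ mandatory rows, $n+U_2+d$ mandatory columns, $r$ optional rows and $r$ optional columns. All these systems are cut from one array, so that they are nested and
\begin{equation}\label{compare}
    |F(G(r,d))-M|=O(Br).
\end{equation}
We always take deterministic sequences with $n^{1/3}\le r\le n^{2/3}$ and $d=o(r)$. We call the resulting systems \textit{admissible}, and keep this name when a bounded number of specified lines is added or removed. Since the sequences are arbitrary, the limits obtained in Steps 2--4 are uniform in $r$ and over any range of $d$ of size $o(r)$.
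\medskip

{\bf Step 2. Stability.}
Add a bounded number of fresh lines to an admissible system. We claim that w.h.p.\ the gains are \textit{additive}: the gain in $F$ from any subset of these lines is the sum of their individual gains.

For mandatory lines, each difference \eqref{shapley} is an integer of known sign. Its mean given $U_1,U_2$ is a second difference of the expected optimum as a function of the numbers of rows and columns. Averaging over $U_1$ or $U_2$ telescopes this to $O(Bn^{-1/4})$. Hence all the relevant differences vanish with probability $1-O(n^{-1/5})$. Optional lines are covered by taking the maximum over their presence and absence.

Now let $G$ and $G'$ be admissible systems with the same $r,U_1,U_2$, such that the pairs $(W_{ij},W'_{ij})$ are i.i.d. Consider either the class of mandatory rows or the class of optional rows. Let $\widehat P$ be the empirical law, over this class, of the pairs of bids in $G$ and $G'$. Let $P$ be the conditional law of the pair of bids of a fresh row. We claim that
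\begin{equation}\label{empirical}
    \|\widehat P-P\|_{TV}\le n^{-1/25}\qquad\textrm{w.h.p.}
\end{equation}
Remove two rows of the class from both systems, and let $P_0$ be the analogue of $P$ for what remains. By additivity, with probability $1-O(n^{-1/5})$ the bids of these two rows equal their bids against the remaining systems. The latter pairs are conditionally independent with law $P_0$. Additivity with a third row gives $\E\|P-P_0\|_{TV}=O(n^{-1/5})$. Expanding the square and using exchangeability, we get $\E(\widehat P(A)-P(A))^2=O(n^{-1/5})$ for each set $A$. There are $O(B^2)$ possible pairs of bids, so \eqref{empirical} follows.

The same argument applies to the common columns. The proportion of optional or non-common lines is $O(n^{-1/3})$. So $P$ also approximates the empirical law of $(x_i,x'_i)$ over all rows, and likewise for columns.
\medskip

{\bf Step 3. The state of a system.}
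Let $G$ be admissible. Write $\av{\cdot}$ for averages over rows or over columns. Let $\alpha$ and $\beta$ be the lower medians of $(x_i)$ and $(y_j)$, and put $K:=\lceil4\log_H\log n\rceil$. By \eqref{bid} and \eqref{tails},
\begin{equation}\label{lower}
   \nu(-\infty,-\beta-k]\le\exp(-\theta_1H^{k/2}/6),\qquad0\le k\le K.
\end{equation}
Apply this to $G-i$ with $k=K$. By Shapley's theorem the column median of $G-i$ is at most $\beta$. Hence w.h.p.\ $x_i\ge-\beta-K$ for all $i$, and similarly $y_j\ge-\alpha-K$ for all $j$.

Call $G$ \textit{regular} if these inequalities hold and \eqref{empirical} holds, with $G'=G$, for all four classes of lines. Then $G$ is regular w.h.p. The rest of this step concerns an arbitrary sequence of regular realizations.

Since $H^K$ is polylogarithmic, \eqref{empirical} and \eqref{lower} show that $\av{H^{-4(x+\beta)}}$ and $\av{H^{-4(y+\alpha)}}$ are bounded. Pass to a subsequence along which $\theta_1\av{H^{-(y+\alpha)}}\to s_0<\infty$. The moment bound and \eqref{tails} give uniform integrability in \eqref{bid}, whence
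\[
    \nu(-\infty,\alpha+k]\to\exp(-s_0H^{-k}),\qquad k\in\Z .
\]
As $\alpha$ is a median, $s_0>0$. So the empirical law of $x-\alpha$ tends to $\mu_{s_0}$. In the same way, that of $y-\beta$ is tight. Since $0<s_0<\infty$, uniform integrability now forces $\alpha+\beta$ to be bounded.

The numbers of matched optional rows and matched optional columns differ by $o(r)$. Hence \eqref{empirical} for the optional classes gives
\begin{equation}\label{balance}
   \nu(0,\infty)\le\bar\nu[0,\infty)+o(1),\qquad
   \bar\nu(0,\infty)\le\nu[0,\infty)+o(1).
\end{equation}
This rules out $\alpha\to\pm\infty$, $\beta\to\mp\infty$. So $\alpha$ and $\beta$ are both bounded, and for large $n$ regular systems satisfy
\begin{equation}\label{regular}
   \min_i x_i\ge-2K,\qquad\min_j y_j\ge-2K,\qquad
   \av{H^{-4x}}+\av{H^{-4y}}=O(1).
\end{equation}

Define
\[
    \hat s:=\theta_1\av{H^{-y}},\qquad\hat t:=\theta_1\av{H^{-x}}.
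\]
These numbers stay away from $0$ and $\infty$. If $(\hat s,\hat t)\to(s,t)$ along a subsequence, then $\nu$ and the empirical law of $x$ tend to $\mu_s$, while $\bar\nu$ and the empirical law of $y$ tend to $\mu_t$. By \eqref{moment}, $(s,t)$ is a state, and by \eqref{balance},
\begin{equation}\label{central}
      1/H\le t/s\le H .
\end{equation}
The means of these laws, and of their positive parts, converge too. Indeed, $\nu(k,\infty)=O(H^{-k/2}+B^{-4})$ for $k\ge0$, and bids do not exceed $4B$.
\medskip

{\bf Step 4. Only ground states occur.}
For a cell $e=(i,j)$ let $F^e$ be the optimum when $e$ is forbidden, and put
\[
   D_e:=F^e-F(G-i-j),\qquad \widehat D_e:=x_i(G-j)+y_j(G-i).
\]
Neither quantity depends on $W_e$. We have
\begin{equation}\label{cell}
   F(G)=F^e+(W_e-D_e)_+,\qquad \widehat D_e\le D_e\le F(G)-F(G-i-j),
\end{equation}
where the first inequality is Shapley's theorem. Call $e$ \textit{tame} if $\widehat D_e\ge-4K$. We shall use three facts.
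\begin{itemize}
\item[(i)] For each cell, $\widehat D_e=D_e=x_i+y_j$ w.h.p. This follows from additivity.
\item[(ii)] For a tame cell, $\Lambda_n(\widehat D_e)$ and $\Lambda_n(D_e)$ are polylogarithmic.
\item[(iii)] The expected number of non-tame cells in any matching, which may depend on $G$, is $O(n^{1-\varepsilon})$. Indeed, such a cell lies in a line whose deletion leaves a system violating \eqref{regular}, and a matching has at most one cell per line.
\end{itemize}

\textit{Lower bound.} If $e=(i,j)$ belongs to an optimal matching, then $F(G)=W_e+F(G-i-j)$, which can be rewritten as $W_e=x_i+y_j-(W_e-\widehat D_e)$. Uncovered lines have $x_i=0$ or $y_j=0$. Summing over the matching and using (iii), we obtain
\[
   \E F(G)\ge\E\Big[\sum_ix_i+\sum_jy_j-\sum_{e\ \mathrm{tame}}(W_e-\widehat D_e)_+\Big]-o(n).
\]
Integrate out $W_e$ in the last sum. By (i) and (ii), at a cost $o(n)$ we may then replace $\widehat D_e$ by $x_i+y_j$, sum over all cells, and restrict to regular $G$. For fixed $D$, we have $n\E(W-D)_+\to\theta_1^2H^{-D}/\theta$. With \eqref{tails} and \eqref{regular}, this turns the last sum into $n\hat s\hat t/\theta+o(n)$. By Step 3,
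\begin{equation}\label{bethe}
    \E F(G)\ge n\,\E[\Phi(\hat s);\ G\textrm{ regular}]-o(n).
\end{equation}

\textit{Upper bound.} Fix $s>0$ and a positive integer $L$. The function
\[
  \phi_L(s):=\int\max(x,-L)\,\mu_s(dx)=-L+\sum_{k\ge-L}\big(1-e^{-sH^{-k}}\big)
\]
is concave. Put $t_L:=\theta\phi_L'(s)$. For $\tau\in[0,1]$ consider an auxiliary matching problem with $n$ columns and a Poisson number of rows with mean $\tau n$. An uncovered row earns $-L$. An uncovered column earns the maximum of $-L$ and the points of its own Poisson process on $\Z$, which has on average $(1-\tau)t_LH^{-k}$ points above $k$. Let $f(\tau)$ be the expected optimum, and define $y_j\ge-L$ and $\hat s$ for this problem as before.

A fresh row gains $\max(-L,\max_j(W_j-y_j))$. The conditional mean of this gain is $\phi_L(\hat s)+o(1)$ uniformly, because $\sum_{k\ge-2L}|\Lambda_n(k)-\theta_1H^{-k}|\to0$. A fresh point $k$ at column $j$ gains $(k-y_j)_+$. Its integral against the intensity, summed over $j$, is $\sum_j\sum_{k\ge y_j}t_LH^{-k}=n\phi'_L(s)\hat s$. Differentiating the Poisson expectations and using concavity gives
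\[
  f'(\tau)=n\,\E[\phi_L(\hat s)-\phi'_L(s)\hat s]+o(n)
  \le n\,[\phi_L(s)-s\phi'_L(s)]+o(n).
\]
Also $f(0)=n\phi_L(t_L)$ and $f(1)\ge\E M-O(B\sqrt n)$. Letting $n\to\infty$, then $L\to\infty$, and minimizing over $s$, we get $\E M\le n\Phi_*+o(n)$.

Together with \eqref{compare} and \eqref{bethe}, this proves \eqref{mean}. It also shows that $\Phi(\hat s)\to\Phi_*$ in probability. Thus, for every admissible system, $(\hat s,\hat t)$ approaches in probability the set of ground states satisfying \eqref{central}.
\medskip

{\bf Step 5. Two correlated copies.}
Fix $\tau\in(0,1)$. Let $W'_{ij}$ equal $W_{ij}$ with probability $\tau$ and be resampled otherwise, independently over the cells. Let $G,G'$ be as in Step 2. Consider regular realizations satisfying \eqref{empirical} for the pair, whose parameters $(\hat s,\hat t)$ tend to ground states $(s,t)$ and $(s',t')$. We compute the limit of
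\begin{equation}\label{overlap}
   \frac1{n^2}\sum_{i,j}\psi_n(x_i+y_j,\,x'_i+y'_j),\qquad
   \psi_n(D,D'):=n\,\E(W-D)_+(W-D')_+ ,
\end{equation}
where the sum is over the common cells. By \eqref{tails}, $\psi_n(D,D')=O(1+H^{-3D}+H^{-3D'})$ for $D,D'\ge-4K$. So by \eqref{regular} the expression \eqref{overlap} is bounded for all regular $G,G'$, and its terms are uniformly integrable.

Pass to a subsequence along which the empirical laws of $(x_i,x'_i)$ and $(y_j,y'_j)$ converge. Let $(x,x')$ and $(y,y')$ be independent pairs with the limit laws. For $k,k'\ge-5K$,
\[
  n\,\P(W>k\textrm{ or }W'>k')=\Lambda_n(k)+\Lambda_n(k')-\tau\Lambda_n(k\vee k')+o(1).
\]
Arguing as with \eqref{bid} and using \eqref{moment}, we find for each $l\in\Z$ that $x\vee(x'+l)$ has law $\mu_{a_l}$ and $y\vee(y'-l)$ has law $\mu_{b_l}$, where
\begin{equation}\label{two}
   a_l=s+H^ls'-\tau T(b_l),\qquad b_l=t+H^{-l}t'-\tau T(a_l).
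\end{equation}
Moreover, $a_l\ge s\vee H^ls'$ and $b_l\ge t\vee H^{-l}t'$.

These equations determine $a_l$ and $b_l$. After a shift of $(s',t')$ we may take $l=0$. Then $a=a_0$ is a fixed point of
\[
   \Theta_\tau(a):=s+s'-\tau T\big(t+t'-\tau T(a)\big),\qquad a\ge s\vee s'.
\]
Since $T$ is decreasing and strictly convex, $\Theta_\tau$ is increasing and strictly concave. It is bounded, and $\Theta_\tau(s\vee s')>s\vee s'$. Hence it has a unique fixed point, which is simple and so depends smoothly on $\tau$. For $\tau=1$ the point $s\vee s'$ is fixed, and the derivative there is $T'(s\vee s')T'(t\vee t')\le T'(s)T'(t)\le1$ by \eqref{stable}. So $\Theta_1$ has no other fixed point, and $(a,b)\to(s\vee s',t\vee t')$ as $\tau\to1$.

Now $n\P(W=k)\to\theta H^{1-k}$, and $(k-x-y)_+$ counts the integer pairs $(k_1,k_2)$ with $k_1\ge x$, $k_2\ge y$ and $k_1+k_2=k-1$. Write the pairs counted by $(k-x'-y')_+$ as $(k_1-l,k_2+l)$. The limit of \eqref{overlap} is then
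\[
  \Omega(\tau):=\sum_{l,k_1,k_2}\theta H^{-k_1-k_2}\,
  \mu_{a_l}(-\infty,k_1]\,\mu_{b_l}(-\infty,k_2]
  =\theta\sum_l\phi'(a_l)\phi'(b_l).
\]
It does not depend on the subsequence, and it is unchanged by shifts of either state. Differentiating \eqref{two} gives
\[
  \frac{d}{d\tau}\big[\phi(a_l)+\phi(b_l)+\tau\theta\phi'(a_l)\phi'(b_l)\big]
  =-\theta\phi'(a_l)\phi'(b_l).
\]
Inserting the values at $\tau=0$ and $\tau=1$, we obtain
\begin{equation}\label{integral}
   \int_0^1\Omega(\tau)\,d\tau=V(s,t;s',t'),\qquad
   \Omega(1-)=\frac1\theta\sum_l(s\wedge H^ls')(t\wedge H^{-l}t').
\end{equation}
The last series converges geometrically and dominates the series for $\Omega(\tau)$ termwise. In particular, $0<V<\infty$.
\medskip

{\bf Step 6. Gaussian limit in a prescribed state.}
We claim that $\Var F(G(r,d))=O(n)$. Suppose further that $G_q=G(r,d_q)$, $q=1,2$, and that the parameters $(\hat s,\hat t)$ of $G_q$ approach in probability the shifts of a single ground state $(s_q,t_q)$. We claim that then $n^{-1/2}(F(G_q)-\E F(G_q))$, $q=1,2$, converge jointly, together with their covariances, to a centered Gaussian vector with covariances $V(s_q,t_q;s_{q'},t_{q'})$.

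Changing $U_1,U_2$ changes $F$ by $O(Bn^{1/4})$, so we may center conditionally on them. Let $Y$ be a fixed linear combination of the two normalized variables. For any function $f$ of the entries we have, conditionally on $U_1,U_2$,
\begin{equation}\label{cov}
   \Cov(f,Y)=\int_0^1\sum_e\E\Cov_e\big(f(W),Y(W')\big)\,d\tau .
\end{equation}
Here $W'$ is as in Step 5, and $\Cov_e$ is taken over one common value of $W_e=W'_e$, all other entries being frozen. Indeed, the integrand is the derivative of $\E f(W)Y(W')$ in $\tau$.

By \eqref{cell}, $Y=Y^e+A_e$, where $Y^e$ does not depend on $W_e$ and $A_e$ is a linear combination of the terms $n^{-1/2}(W_e-D_e(G_q))_+$. Define $A'_e$ in the same way for $W'$, and let
\[
    Q_\tau:=\sum_e\Cov_e(A_e,A'_e).
\]
We have $|A_e|=O(Bn^{-1/2})$. A cell with $W_e>D_e$ lies in every optimal matching, so $\sum_e\P(A_e\ne0)=O(n)$. Apply \eqref{cov} to $f=e^{\mathrm izY}$ and expand $e^{\mathrm izA_e}$. For bounded $z$ this gives
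\begin{equation}\label{stein}
   \E Ye^{\mathrm izY}=\mathrm iz\int_0^1\E\big[e^{\mathrm izY}Q_\tau\big]\,d\tau+O(B^3n^{-1/2}).
\end{equation}
Applied to $f=Y$, it gives $\E Y^2=\int_0^1\E Q_\tau\,d\tau$.

The variable $Q_\tau$ is a linear combination of four sums of the form
\[
    \frac1n\sum_e\Cov_e\big((W_e-D_e)_+,(W_e-D'_e)_+\big).
\]
Each covariance is $O(B^2)$ times the smaller of the conditional probabilities of $W_e>D_e$ and $W_e>D'_e$. So by (iii), cells that are not tame in one of the two systems contribute $o(1)$ in $L^1$. For the other cells, the products of means are negligible by (ii). By (i) and (ii) we may then replace $D_e,D'_e$ by $x_i+y_j,\,x'_i+y'_j$ and restrict to regular systems. Thus, up to $o(1)$ in $L^1$ uniformly in $\tau$, each sum equals the bounded quantity \eqref{overlap} on the regular event and zero off it. This proves the variance bound.

If the states are prescribed, Step 5 shows that for each $\tau<1$ the variable $Q_\tau$ converges in $L^1$ to a constant. By \eqref{integral}, the integral of this constant is the claimed variance $\sigma_Y^2$ of $Y$. By \eqref{stein}, the characteristic function $\chi_n$ of $Y$ satisfies $\chi_n'(z)=-\sigma_Y^2z\chi_n(z)+o(1)$ locally uniformly. The second claim follows.

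We also note that
\begin{equation}\label{positive}
     \E Q_\tau\ge0,
\end{equation}
because, by the Hoeffding decomposition, $\E Y(W)Y(W')$ is a polynomial in $\tau$ with nonnegative coefficients.

If $\theta\notin\WW(H)$, there is only one ground state up to shifts, and $w=v$. Applying the above to $G(\lceil n^{1/3}\rceil,0)$ and using \eqref{compare} proves the theorem in this case.
\medskip

{\bf Step 7. Competition of two states.}
Let $\theta\in\WW(H)$. A shift multiplies $t/s$ by a power of $H^2$. So exactly two ground states satisfy \eqref{central}, namely $(s,t)$ and $(t,s)$ with $1<t/s<H$.

\textit{Adding optional lines.} The passage from $G(r,0)$ to $G(r+1,0)$ adds one optional row and one optional column. By Steps 2--4, the conditional mean of the gain tends in $L^2$, uniformly in $r$, to
\[
   \gamma:=\int x_+\,\mu_s(dx)+\int x_+\,\mu_t(dx),
\]
which is the same for both states. The deviations of the gains from their conditional means are martingale differences of size $O(B)$. Hence, for some $\varepsilon_n\to0$,
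\[
   \|F(G(r,0))-M-\gamma r\|_2\le\varepsilon_nr+O(Bn^{1/3}),\qquad n^{1/3}\le r\le n^{2/3}.
\]
Fix $r$ with $r/\sqrt n\to\infty$ so slowly that the right-hand side is $o(\sqrt n)$. Write $F_d:=F(G(r,d))$. It remains to study $F_0$.

\textit{Adding columns.} Let $h_d$ be the conditional mean of $F_{d+1}-F_d$ given $G(r,d)$, that is, the mean of $\bar\nu$. By Shapley's theorem, $h_d$ is nonincreasing in $d$ for every realization. Let $\bar h_d$ be the nearer of the two numbers $\phi(s)<\phi(t)$, with ties rounded down. By Steps 3 and 4, $\|h_d-\bar h_d\|_2\to0$ uniformly over any range of $d$ of size $o(r)$. Choose an integer $R=o(r)$ with $R/\sqrt n\to\infty$ so slowly that
\[
    \sum_{|d|\le R}\|h_d-\bar h_d\|_2=o(\sqrt n).
\]
By monotonicity there is a random integer $N\in[-R,R+1]$ such that, for $|d|\le R$, we have $\bar h_d=\phi(t)$ if $d<N$ and $\bar h_d=\phi(s)$ if $d\ge N$. Put
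\[
   Y_1:=F_{-R}+R\phi(t),\qquad Y_2:=F_R-R\phi(s),\qquad\delta:=\phi(t)-\phi(s)>0 .
\]
Summing the increments and discarding a martingale of size $O(B\sqrt R)$ gives $Y_1=F_0+\delta(-N)_+$ and $Y_2=F_0+\delta N_+$, up to $o(\sqrt n)$ in $L^2$. With the same accuracy,
\begin{equation}\label{min}
     F_0=\min(Y_1,Y_2),\qquad \delta N=Y_2-Y_1 .
\end{equation}

\textit{The law of $(Y_1,Y_2)$.} The law of $G(r,0)$ is invariant under transposition, which exchanges the two states. Hence $\P(N>0)\to1/2$. By \eqref{min} and the variance bound, $\Var N=O(n)$. Together these give $\E N^2=O(n)$, so $\P(|N|<R)\to1$. This means that, with probability tending to one, $G(r,-R)$ is near the state $(s,t)$ and $G(r,R)$ is near $(t,s)$. By Step 6,
\[
    n^{-1/2}(Y_1-\E Y_1,\ Y_2-\E Y_2)\Rightarrow(Z_1,Z_2),
\]
and the second moments converge.

Let $\Omega_1$ and $\Omega_2$ be the functions of Step 5 for $(s',t')=(s,t)$ and $(s',t')=(t,s)$. Applying \eqref{positive} to the normalized difference $Y_1-Y_2$ gives $\Omega_1\ge\Omega_2$ on $(0,1)$. By \eqref{integral},
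\[
   \Omega_1(1-)-\Omega_2(1-)=\frac{g(s)}{H-1}\Big(H+1-\frac{Hs}t-\frac ts\Big)>0 .
\]
Therefore $w<v$, and $Z_2-Z_1$ is nondegenerate. In view of \eqref{min}, the relation $\P(N>0)\to1/2$ now forces $\E Y_2-\E Y_1=o(\sqrt n)$. Hence $n^{-1/2}(F_0-\E Y_1)$ converges to $\min(Z_1,Z_2)$ in law, with its first two moments. This minimum has mean $-\sqrt{(v-w)/\pi}$ and second moment $v$, which proves \eqref{law}.
\end{proof}
\medskip

\begin{proof}[Proof of Theorem \ref{t:critical}]
Replace $m$ by a Poisson number $m'$ of particles with mean $m$. The entries become independent copies of a Poisson variable $X$ with mean $mp$. By Stirling's formula,
\begin{equation}\label{stirling}
   \log\P(X=k)=-mp\,(x\log x-x+1)+O(\log(k+2)),\qquad x=\frac k{mp}.
\end{equation}
So \eqref{theta} implies $k_n/(mp)\to H_*$ in case (a), and $k_n/(mp)\to\widetilde H_*$ in case (b). Since $\P(X=k+1)/\P(X=k)=mp/(k+1)$, assumptions \eqref{A1}--\eqref{A3} hold for $X$ with $H=H_*$ in case (a), and for $-X$ with $H=1/\widetilde H_*$ in case (b).

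To return to the multinomial matrix, use one sequence of particles for both models. Let $m_1:=m\wedge m'$ and $m_2:=m\vee m'$, and call the particles with numbers in $(m_1,m_2]$ extra. The two maxima differ at most by the number of extra particles on a permutation that is optimal for $m_2$ particles. Given $m'$ and the larger matrix, this number is hypergeometric with mean
\[
     \eta\le n\,\max_{i,j}X_{ij}\cdot|m'-m|/m,
\]
where the $X_{ij}$ are the entries of that matrix. Its second moment is at most $\eta+\eta^2$. The largest entry is $O(\log n)$ in $L^4$, and $m'-m$ is $O(\sqrt m)$ in $L^4$. Hence the maxima differ by $O(\sqrt{\log n})$ in $L^2$.

The two minima differ at most by the number of extra particles on a permutation that is optimal for $m_1$ particles. This number is conditionally binomial with parameters $m_2-m_1$ and $1/n$, so it obeys the same bound. Now (a) and (b) follow from Theorem~\ref{t:iid}.

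For (c), let $k_n$ be the largest integer with $n\P(X=k_n)\ge1$. By \eqref{stirling} and the ratio above, $n\P(X=k_n)\in[1,H_*+o(1)]$, which gives the first claim. Next let $m=\lfloor c\,n^2\log n\rfloor$. Fix a small $\varepsilon>0$ and a large $k$, and let $n$ run through the range where $|k/(mp)-H_*|\le\varepsilon$. At each step $n\P(X=k)$ is multiplied by $1+O(1/n)$. By \eqref{stirling}, its values at the two ends of the range tend to $0$ and $\infty$ as $k\to\infty$. Thus every $\theta>0$ is a partial limit. By Theorem~\ref{t:states}, both $\WW(H)$ and its complement are nonempty. The minimum is treated in the same way.
\end{proof}
\medskip

\begin{proof}[Proof of Lemma \ref{l:ineq}]
We treat two overlapping ranges of $H$.
\medskip

{\bf The case $H\le e^\pi$.}
Let $\omega:=2\pi/\log H\ge2$ and $q:=e^{-\pi\omega/2}\le e^{-\pi}$. By Poisson summation,
\begin{equation}\label{fourier}
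   f(x):=g(e^x)\log H=1+2\sum_{k\ge1}\gamma_k\cos(k\omega x+\varphi_k),
\end{equation}
with some phases $\varphi_k$ and with $\gamma_k^2=|\Gamma(1+\mathrm ik\omega)|^2=2\pi k\omega q^{2k}/(1-q^{4k})$. Consequently,
\begin{equation}\label{coeff}
  \gamma_k\le\sqrt k\,q^{k-1}\gamma_1,\qquad\gamma_1\le0.1532,\qquad
  \omega\gamma_1\ge7.08\,q,\qquad f\le1.33 .
\end{equation}
Write $\omega\log a=\xi+\delta$ and $\omega\log b=\xi-\delta$, so that $\sin\delta\ne0$. Put $\vartheta_k:=k\xi+\varphi_k$. Let $P_k$ be the Chebyshev polynomial with $P_k(\cos\delta)=\sin k\delta/\sin\delta$. On $[-1,1]$ we have $|P_k|\le k$ and $|P_k'|\le(k^3-k)/3$. Below, both are evaluated at $\cos\delta$.

The equation $g(a)=g(b)$ reads $\sum_k\gamma_kP_k\sin\vartheta_k=0$. It gives $|\sin\vartheta_1|\le\sum_{k\ge2}k^{3/2}q^{k-1}\le0.133$. Using this equation and the identity $k\cos k\delta=P_k\cos\delta-P'_k\sin^2\delta$, we find that the values of $f'$ at our two points are
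\[
    f'_\pm=2\omega\,(\Sigma\sin^2\delta\mp\Delta\sin\delta),
\]
where $\Sigma:=\sum_{k\ge2}\gamma_kP'_k\sin\vartheta_k$ and $\Delta:=\sum_{k\ge1}k\gamma_kP_k\cos\vartheta_k$. Denoting by $f$ the common value at these points, we must show that $(f-f'_+)(f-f'_-)<f^2$. For this it is enough that
\begin{equation}\label{goal}
     f\,|\Sigma|/\omega+\Sigma^2<\Delta^2 .
\end{equation}
Keeping the term $k=2$ separate and summing the others with \eqref{coeff}, we get
\[
   |\Sigma|\le\gamma_1q\,(2.83\,|\sin\vartheta_2|+0.69),\qquad
   |\Delta|\ge\gamma_1(0.959-0.245\,|\cos\vartheta_2|).
\]
After division by $\gamma_1^2$, the left side of \eqref{goal} is at most $0.532\,|\sin\vartheta_2|+0.154$, and the right side is at least $0.919-0.47\,|\cos\vartheta_2|$. Since $(0.532^2+0.47^2)^{1/2}<0.72<0.919-0.154$, inequality \eqref{goal} holds.
\medskip

{\bf The case $H\ge23$.}
Below, $\lambda$ and $\lambda'$ run over the integer powers of $H$. Put
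\[
  \Psi(s):=-\phi''(s)=\sum_\lambda\lambda^2e^{-\lambda s},\quad
  z(s):=\frac{e^{s(1-1/H)}}{H^2},\quad
  \rho(s):=\sum_{\lambda\ge H}\lambda^2e^{-(\lambda-1)s}.
\]
For $s\le H$ we have $e^s\sum_{\lambda<1}\lambda^2e^{-\lambda s}\le1.01\,z(s)$.

Call an interval $[x-u,x+u]\subset(0,\infty)$ \textit{good} if $\Psi(x-u)\Psi(x+u)<\overline\Psi^{\,2}$, where $\overline\Psi$ is the average of $\Psi$ over it. If $g(a)=g(b)$, the average of $\Psi$ between $a$ and $b$ is $g(a)/(ab)$, while $1-\ell(s)=s^2\Psi(s)/g(s)$. So it suffices to find a good interval whose endpoints are $a$ and $b$, up to powers of $H$.

\textit{A criterion.} Let $A(u):=\sinh u/u$ and $p_\lambda:=\lambda^2e^{-\lambda x}$. The difference $\overline\Psi^{\,2}-\Psi(x-u)\Psi(x+u)$ equals
\[
  \sum_\lambda p_\lambda^2\big(A(\lambda u)^2-1\big)
  +2\sum_{\lambda'<\lambda}p_\lambda p_{\lambda'}
   \big[A(\lambda u)A(\lambda'u)-\cosh((\lambda-\lambda')u)\big].
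\]
Comparison of Taylor coefficients shows that $A(u)^2-1$ is at least each of
\[
     \cosh u-A(u),\qquad u^2/3,\qquad u^2\big(\tfrac14+\tfrac1{14}\cosh u\big).
\]
For $\lambda\le1$, the square bracket is therefore at least $-(A(\lambda u)^2-1)$. For $\lambda\ge H$, it is at least $-\frac12e^{(\lambda-\lambda')u}\min(1,\lambda u)^2$. Suppose that $z(x)\le0.45$, which implies $x+u\le H$. For $\lambda\le1$ we have $\sum_{\lambda'<\lambda}p_{\lambda'}\le1.01\,z(x)p_\lambda$, so the total contribution of each $\lambda<1$ is nonnegative. Hence the interval is good if
\begin{multline}\label{criterion}
  (1-2.02\,z(x))\,(A(u)^2-1)\\
  >\big(1+1.01\,z(x+u)+\rho(x+u)\big)
  \sum_{\lambda\ge H}\lambda^2e^{-(\lambda-1)(x-u)}\min(1,\lambda u)^2 .
\end{multline}
If $x-u\ge0.8$, the right side is at most $0.0064\,u^2(1.001+0.455\,e^u)$, while the left side is at least $0.091\,u^2(1/4+e^u/28)$. Thus
\begin{equation}\label{good}
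   \textrm{every interval with } x-u\ge0.8 \textrm{ and } z(x)\le0.45 \textrm{ is good.}
\end{equation}

\textit{Location of the points.} The lemma is trivial if $g'>0$ at both points. So assume that $g'(b)\le0$, and normalize so that $1\le b<H$ and $b/H<a<b$. In the series $e^bg'(b)=\sum_\lambda\lambda(1-\lambda b)e^{(1-\lambda)b}$, the terms with $\lambda<1$ are positive, and those with $\lambda\ge H$ sum to at least $-0.01$. Keeping $\lambda=1,H^{-1},H^{-2}$, we get
\[
     \frac{(H-b+0.95)\,z(b)}{b-0.99}\le1 .
\]
The left side increases on $[4,H-1]$ and exceeds $1$ on $[H-1,H]$. It also exceeds $1$ at the point $b_0$ with $z(b_0)=1/4$, because $4<b_0<(H+4.9)/5$. Therefore $z(b)<1/4$.

If $a\ge0.8$, then \eqref{good} applies to $[a,b]$. If $z(b)z(Ha)\le0.45^2$, it applies to $[b,Ha]$.

\textit{The remaining case.} Now $a<0.8$ and $\rho(a)\le1.01/z(Ha)\le5z(b)$. For the interval $[a,b]$ we have $u=(b-a)/2$ and $z(x)=\sqrt{z(a)z(b)}\le0.0325$. So \eqref{criterion} holds as soon as
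\begin{equation}\label{last}
      A(u)^2-1\ge1.35\,\rho(a).
\end{equation}
Since $\Psi\le(1+\rho)\phi'$, we have $1-\ell(s)\le s(1+\rho(s))$. As $\rho(b)<10^{-6}$, the lemma holds unless $ab\,(1+\rho(a))\ge0.999$, which we now assume.

If $a\ge1/2$, then $\rho(a)\le0.009$. Hence $b\ge0.99/a$ and $u\ge0.21$, and \eqref{last} follows from $A(u)^2-1\ge u^2/3$.

If $a<1/2$, then $\rho(a)\le5e^b/529$ forces $b\ge1.86$, so $u\ge0.68$. Moreover, $\rho(a)\le\min(0.0156\,e^{2u},1.25)$. For $0.68\le u\le2$ we have $u^2/3\ge0.024\,e^{2u}$, and for $u\ge2$ we have $A(u)^2-1>2.28$. In both cases \eqref{last} holds.
\end{proof}

\end{document}
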